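# How Many Scenarios Does a Distributionally Robust Nash Equilibrium Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Distributionally Robust Nash Equilibrium (DRNE) with sampled scenarios, each player guards against the worst distribution on her own sample. We ask how large the samples must be before some equilibrium is reliable, meaning that a fresh scenario exceeds a player's worst-case cost with probability at most $\epsilon$. Consider quadratic games of total dimension $N$, and a fixed group of players whose strategy dimensions are $n_i$. We show that the answer is $N^{1-1/D}/\epsilon$, where $D=\sum_i(n_i+1)$, up to constants and a logarithm of $1/\epsilon$. For one player with a scalar decision this is $\sqrt N/\epsilon$. With fewer scenarios every equilibrium can overfit, even when every scenario game is strongly monotone. Selecting a reliable equilibrium from the data is strictly harder and takes order $N/\epsilon$ scenarios. We also extend the exact Beta law of scenario optimization to games with many equilibria, by weighting equilibria with their fixed-point indices.

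## 1. INTRODUCTION

Players in an uncertain game often know the uncertainty only through data. Alizadeh, Farsi and Jalilzadeh [1] model this by giving each player $i=1,\dots,n$ her own sampled scenarios $\xi_{i1},\dots,\xi_{im}$ and the problem

$$\min_{x_i\in K_i}\ \max_{p_i\in P_i}\ \sum_{j=1}^m p_{ij}f_i(x_i,x_{-i},\xi_{ij}).\tag{DRNE}$$

Here $K_i\subseteq\mathbb R^{n_i}$ is convex and compact, and $f_i$ is convex in $x_i$ but possibly nonsmooth. As in their experiment, we take $P_i$ to be the probability simplex. Player $i$ then minimizes her worst-case cost $c_i(x)=\max_j f_i(x,\xi_{ij})$.

The analysis in [1] treats the scenarios as given. If they are drawn from a law $\mu_i$, the protection that $c_i(x)$ provides is measured by the *risk*

$$V_i(x)\triangleq\mu_i\{\xi: f_i(x,\xi)>c_i(x)\}.$$

Against fixed opponents, a player with a unique best response has expected risk at most $d_i/(m+1)$, where $d_i\triangleq n_i+1$ [3]. In equilibrium the opponents are not fixed. They react to her decision, and therefore to her sample. We ask whether at least one equilibrium still has small risk.

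**Contributions.** Let $N=\sum_i n_i$. For a group $J$ of players, let $D=\sum_{i\in J}d_i$. The rates below are for quadratic games and fixed confidence, and $\tilde{\mathcal O}$ hides a logarithm of $1/\epsilon$.

1. We show that $\tilde{\mathcal O}(N^{1-1/D}/\epsilon)$ scenarios per player suffice for some DRNE to have risk at most $\epsilon$ for all members of $J$. This improves on the linear dependence on $N$ given by uniform convergence. The result holds for general convex costs, with a VC dimension in place of $N$, and needs neither monotonicity nor uniqueness.
2. We show that the exponent $1-1/D$ is optimal for every group size and every choice of dimensions. Below this threshold all equilibria can overfit at once.
3. We show that any rule that selects an equilibrium from the samples needs $\Omega(N/\epsilon)$ scenarios, even for one scalar player.
4. We prove that, in nondegenerate games, the index-weighted law of the players' risks at their $d_i$-th largest sampled costs is a product of Beta laws. When the equilibrium is unique, this removes the dependence on $N$.

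After a review of related work, Section 2 derives the support scenarios of an equilibrium from a variational inequality (VI). Section 3 lists the assumptions. Section 4 presents the method and the theorems, and Section 5 gives examples.

### 1.1. Related Works

For a single convex program, Calafiore and Campi [3] bounded the expected risk by a leave-one-out argument related to Clarkson's [7]. Campi and Garatti [5] obtained the exact Beta law from its moments, and Carè, Garatti and Campi [6] extended it to the ordered costs of a min-max problem. Separate samples for separate constraints, agents or criteria are treated in [17, 10, 12], and further exact laws appear in [4]. Each of these works analyzes one prescribed decision rule. Guarantees for all decisions at once follow from $\epsilon$-nets [14, 2], at a cost linear in the VC dimension.

**Scenario games.** The closest works are those of Paccagnan and Campi [15] and Fele and Margellos [11]. The first assumes that the worst-case game is strongly monotone. The second allows several equilibria in a monotone game whose uncertain term is common to all players. Both use shared scenarios, and their a priori bounds grow linearly with the total dimension.

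Paccagnan and Campi leave open the problem of tightly bounding the risk of individual players. For private uncertain constraints, they suggest applying the single-player bound with the opponents frozen at equilibrium. For private uncertain costs, Theorem 10 confirms such a bound under uniqueness, and Theorem 7 shows that it can fail for every equilibrium otherwise. We know of no earlier result on the risk of the best equilibrium.

Our proofs borrow ghost samples from VC theory, the moment argument from [5, 6], players that act as arithmetic gates from [8], and the unseen-points argument from [9].

## 2. Variational Inequality Reformulation and Support Scenarios

Following [1], define $F=(F_1,F_2)$ by

$$F_1(x,p)=\prod_{i=1}^n\sum_{j=1}^m p_{ij}\,\partial_{x_i}f_i(x,\xi_{ij}),\qquad F_2(x,p)=\big[-f_i(x,\xi_{ij})\big]_{i,j}.$$

By the subdifferential rule for a maximum, $x$ is a DRNE if and only if some pair $(x,p)$ solves the VI of $F$. Explicitly, each $p_i$ is carried by scenarios that attain $c_i(x)$, and there are $g_{ij}\in\partial_{x_i}f_i(x,\xi_{ij})$ with

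$$\Big\langle\sum_j p_{ij}g_{ij},\,y_i-x_i\Big\rangle\ge0\qquad\text{for all }y_i\in K_i.$$

By Carathéodory's theorem in $\mathbb R^{n_i}$, we may choose $p_i$ carried by a set $T_i$ of at most $d_i$ scenarios. We call $T_i$ a *support*. The same $p_i$ and $g_{ij}$ certify the following property.

**Support property.** The point $x$ remains a DRNE, with the same worst-case costs, for every sample in which each player $i$ keeps $T_i$ and holds no scenario whose cost at $x$ exceeds $c_i(x)$.

Such a change of sample can create other equilibria. A support therefore certifies $x$ without determining it, which is why the single-player theory does not carry over.

## 3. Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $K=\prod_iK_i$, and $\|\cdot\|$ is the Euclidean norm. The set of DRNE for a sample $S$ is $E(S)$. Probability spaces are completed, so that events quantified over $x\in K$ are measurable.

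**Assumption 1.** Each $K_i$ is nonempty, convex and compact. Each $f_i(x,\xi)$ is finite and continuous in $x\in\mathbb R^N$, convex in $x_i$, and Borel in the vector $\xi$. All scenarios are independent, and $\xi_{ij}$ has law $\mu_i$.

This assumption holds throughout, and it implies $E(S)\ne\emptyset$ [16]. The next one is used for the upper bound.

**Assumption 2.** For each $i\in J$, the sets $\{\xi:f_i(x,\xi)>t\}$ with $x\in K$ and $t\in\mathbb R$ form a class of VC dimension at most $h$, where $h\ge1$.

The last assumption is used only for the exact law.

**Assumption 3.** (i) For each $i$ and each fixed $x\in K$, the law of $f_i(x,\xi_{i1})$ has no atoms. (ii) When each player $i$ draws exactly $d_i$ scenarios, the expected number of DRNE is finite.

**Definition 4.** A game is *monotone quadratic* if $f_i(x,\xi)=q_i(x)+\ell_i(x,\xi)$, where $q_i$ is quadratic, $\ell_i(\cdot,\xi)$ is affine, and $x\mapsto(\nabla_{x_i}q_i(x))_i$ is strongly monotone.

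The sets in Assumption 2 are then halfspaces in the $N+1$ coefficients of $\ell_i(\cdot,\xi)$, so we may take $h=N+2$.

**Remark 5.** In a monotone quadratic game, $F_1(\cdot,p)$ is strongly monotone for every $p$, so the monotonicity hypothesis of [1] holds. Contrary to a statement in [1], this does not make $F$ monotone. Take $f_1=\frac12x_1^2+\xi x_2$ with scenarios $1$ and $-1$, and $f_2=\frac12x_2^2$. Between the points $x=(0,1),\,p_1=(1,0)$ and $x=(0,0),\,p_1=(0,1)$, the inner product in the definition of monotonicity equals $-1$.

## 4. Proposed Method

We locate a reliable equilibrium with the help of *ghost* scenarios, which are additional independent draws from $\mu_i$. An equilibrium of the enlarged game has small risk, but its supports may contain ghosts. Algorithm 1 deletes ghosts until the supports contain only real scenarios. By the support property, the result is a DRNE of the original game. We will show that the algorithm stops while almost all ghosts remain.

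> **Algorithm 1: Ghost Deletion for DRNE**
>
> **Input:** the sample $S$, a group $J$, an integer $M>m$.
>
> For each $i\in J$, add $M-m$ ghosts, shuffle the $M$ scenarios, and hide which ones are real.
>
> **for** $t=0,1,\dots,M-m$ **do**
> 1. Without using hidden labels, choose a DRNE $x$ of the game on the undeleted scenarios, with supports $T_i$.
> 2. For each $i\in J$, reveal her hidden labels one at a time, those in $T_i$ first, until a ghost appears or no hidden label remains.
> 3. If $T_i$ consists of real scenarios for every $i\in J$, **return** $x$. Otherwise, for each $i\in J$, delete the ghost just revealed.

### 4.1. Sample Complexity Analysis

All proofs are given in Appendix A.

**Theorem 6 (A reliable equilibrium exists).** *There is an absolute constant $C$ with the following property. Let Assumption 2 hold for a nonempty group $J$, let $\epsilon,\beta\in(0,1)$, and put $H=h\ln(e/\epsilon)+\ln(2|J|/\beta)$. If $m\ge2\max_{i\in J}d_i$ and*

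$$m\ \ge\ \frac C\epsilon\,H^{1-1/D}\Big(\ln\frac2\beta\Big)^{1/D},\tag{1}$$

*then with probability at least $1-\beta$ some $x\in E(S)$ has $V_i(x)\le\epsilon$ for all $i\in J$.*

Next we show that the exponent cannot be improved.

**Theorem 7 (All equilibria can overfit).** *Let $J=[\nu]$, and fix dimensions $n_1,\dots,n_\nu\ge1$, an integer $L\ge1$, and $\epsilon>0$ such that $\kappa\triangleq\min_{i\in J}d_i^{-1}-\nu\epsilon>0$. There is a monotone quadratic game with $N\le11DL$, whose players outside $J$ are scalar and face no uncertainty, such that for every $m$*

$$\mathbb P\Big\{\max_{i\in J}V_i(x)\ge\epsilon\ \text{ for every }x\in E(S)\Big\}\ \ge\ 1-\frac{(\nu\epsilon m)^D}{L^{D-1}}-De^{-\kappa m}.\tag{2}$$

**Remark 8.** Fix the dimensions of the group, and let $N\ge11D$ and $\epsilon\le1/(4\nu D)$. Apply Theorem 7 with $2\epsilon$ and $L=\lfloor N/(11D)\rfloor$, adding idle players to reach dimension $N$. With probability at least $1/2$, no DRNE has risk at most $\epsilon$ for all of $J$ whenever

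$$m_0\le m\le cN^{1-1/D}/\epsilon,$$

where $m_0$ and $c>0$ depend only on $D$. Thus, for fixed $D$ and $\beta<1/2$, condition (1) is sharp up to a constant and the factor $\ln^{1-1/D}(e/\epsilon)$.

Algorithm 1 draws from the laws $\mu_i$. The next theorem shows that no rule using $S$ alone can match it.

**Theorem 9 (Selection is harder than existence).** *Let $L\ge1$ be an integer, $0<\epsilon\le1/8$ and $8\le m\le L/(32\epsilon)$. There are monotone quadratic costs for at most $22L$ scalar players, of whom only player 1 faces uncertainty, with the following property. For every possibly randomized rule that maps each sample $S$ to a point of $E(S)$, there is a law $\mu_1$ such that, with probability at least $1/4$, the selected point has $V_1>\epsilon$ while another point of $E(S)$ has $V_1=0$.*

This is also sharp up to a logarithm. By Lemma 12 below, $\tilde{\mathcal O}(N/\epsilon)$ scenarios give $V_1\le\epsilon$ at every DRNE.

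Finally, we identify what survives of the single-player theory. The DRNE are the fixed points of the continuous map $\Phi_S:K\to K$ given by

$$\Phi_S(x)_i=\operatorname*{argmin}_{y_i\in K_i}\ c_i(y_i,x_{-i})+\tfrac12\|y_i-x_i\|^2.$$

An isolated DRNE has an integer fixed-point index $\operatorname{ind}(x)$, which depends only on $\Phi_S$ near $x$. When $E(S)$ is finite, the indices sum to $1$ [13]. For $m\ge d_i$, let $U_i(x)$ be the probability that a fresh scenario costs player $i$ more than her $d_i$-th largest sampled cost at $x$. Then $V_i\le U_i$.

**Theorem 10 (Exact law).**

*(a) In every game, $\mathbb E\big[V_i\cdot\mathbf 1\{|E(S)|=1\}\big]\le d_i/(m+1)$, where $V_i$ is evaluated at the unique DRNE.*

*(b) Let Assumption 3 hold and $m\ge\max_id_i$. Let $B_1,\dots,B_n$ be independent, with $B_i\sim\mathrm{Beta}(d_i,m-d_i+1)$. For every bounded Borel function $\psi$,*

$$\mathbb E\sum_{x\in E(S)}\operatorname{ind}(x)\,\psi\big(U_1(x),\dots,U_n(x)\big)=\mathbb E\,\psi(B_1,\dots,B_n).\tag{3}$$

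*In particular, if the DRNE is almost surely unique, then $U_1,\dots,U_n$ are independent and*

$$\mathbb P\{V_i>\epsilon\}\le\sum_{j=0}^{n_i}\binom mj\epsilon^j(1-\epsilon)^{m-j}.$$

**Remark 11.** Indices can be negative, so (3) does not by itself bound the risk of any one equilibrium. All our results concern exact equilibria and simplex ambiguity sets. We do not know whether the logarithm of $1/\epsilon$ in (1) is needed.

## 5. Examples

**The risk-averse game of [1].** There, player $i$ minimizes over $(x_i,u_i)$ the largest sampled value of $u_i+(h_i-u_i)_+/(1-\alpha)$, where $h_i=\frac12\xi^{(1)}\|x\|^2+\xi^{(2)}c^\top x$. The optimal $u_i$ is the largest sampled value of $h_i$. The game is therefore (DRNE) with costs $h_i$, and $V_i$ is the probability of exceeding $u_i$. These costs are linear in a two-dimensional scenario, so Assumption 2 holds with $h=3$. By Lemma 12, $\tilde{\mathcal O}(1/\epsilon)$ scenarios make every equilibrium reliable for a given player. The phenomenon of Theorem 7 cannot occur in that experiment.

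**One scalar player.** In Theorem 7 take $\nu=n_1=1$, $\epsilon=0.49$, $m\ge1000$ and $L=25m^2$. With probability above $0.99$, every DRNE has $V_1\ge0.49$. The worst of her $m$ sampled costs is thus exceeded about as often as a median. Against any fixed opponents, her expected risk would be at most $2/(m+1)$.

## References

1. Z. Alizadeh, A. Farsi, A. Jalilzadeh. Distributionally robust Nash equilibria via variational inequalities. arXiv:2510.17024, 2025.
2. M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.* 47, 1993.
3. G. Calafiore, M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102, 2005.
4. G. C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026.
5. M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.
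6. A. Carè, S. Garatti, M. C. Campi. Scenario min-max optimization and the risk of empirical costs. *SIAM J. Optim.* 25, 2015.
7. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
8. C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39, 2009.
9. A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. and Comput.* 82, 1989.
10. A. Falsone, K. Margellos, M. Prandini, S. Garatti. A scenario-based approach to multi-agent optimization with distributed information. *IFAC-PapersOnLine* 53(2), 2020.
11. F. Fele, K. Margellos. Probably approximately correct Nash equilibrium learning. arXiv:1903.10387, 2019.
12. S. Garatti, A. Falsone, L. Manieri, A. Carè, M. C. Campi, M. Prandini. Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553, 2026.
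13. A. Granas, J. Dugundji. *Fixed Point Theory.* Springer, 2003.
14. D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
15. D. Paccagnan, M. C. Campi. The scenario approach meets uncertain variational inequalities and game theory. arXiv:1903.06762, 2019.
16. J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33, 1965.
17. G. Schildbach, L. Fagiano, M. Morari. Randomized solutions to convex programs with multiple chance constraints. *SIAM J. Optim.* 23, 2013.

## Appendix A.

The upper bound rests on two lemmas. The first is standard.

**Lemma 12** (see [2]). *There is an absolute constant $C_0\ge1$ with the following property. Consider a class of VC dimension at most $h$, where $h\ge1$, and $M\ge C_0\big(h\ln(e/\epsilon)+\ln(1/\delta)\big)/\epsilon$ independent points from a law $\mu$. With probability at least $1-\delta$, every set in the class of $\mu$-measure greater than $\epsilon$ contains at least $\epsilon M/2$ of the points.*

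Indeed, the relative deviation inequality of [2] bounds the failure probability by $4(2eM/h)^he^{-\epsilon M/16}$.

**Lemma 13.** *For each $i\in J$, let $(G_{i,0},\dots,G_{i,M-m})$ be uniform among the nonnegative integer vectors with sum $m$, where $m\ge d_i$, independently across $i$. Call $t$ successful if $G_{i,t}\ge d_i$ for all $i\in J$. For $r\le M-m+1$, the probability that no $t<r$ is successful is at most $(1-q)^r$, where*

$$q=\prod_{i\in J}\binom m{d_i}\Big/\binom M{d_i}.$$

*Proof.* Counting vectors gives $\mathbb P\{G_{i,t}\ge d_i\}=\binom{M-d_i}{M-m}/\binom M{M-m}=\binom m{d_i}/\binom M{d_i}$. Hence each $t$ is successful with probability $q$.

Let $A_t$ be the event that no $s<t$ is successful. Condition on success at $t$, and subtract $d_i$ from each $G_{i,t}$. The resulting vectors are independent and uniform, with sums $m-d_i$. Such a vector can be turned into a uniform vector with sum $m$ by only increasing its entries: run Pólya's urn for $d_i$ more draws. Since $A_t$ is a decreasing event,

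$$\mathbb P(A_t\mid t\text{ is successful})\ge\mathbb P(A_t).$$

It follows that $\mathbb P(A_{t+1})\le(1-q)\mathbb P(A_t)$. $\square$

**Proof of Theorem 6.** Let $M=\lceil C_0H/\epsilon\rceil$ and $\delta=\beta/(2|J|)$. The set $\{\xi:f_i(x,\xi)>c_i(x)\}$ contains no sampled scenario of player $i$. So if $m\ge M$, Lemma 12 gives the conclusion for every DRNE.

Suppose $m<M$, and run Algorithm 1. Condition on the shuffled lists and on the samples of the players outside $J$. The real positions form independent uniform $m$-subsets of $[M]$.

At each step, given the labels revealed so far, the remaining real positions of each player are uniform among her hidden positions, independently across players. Continue revealing labels in any order after the algorithm stops. The label sequences of the players are then independent uniform arrangements of $m$ real labels and $M-m$ ghost labels. Let $G_{i,t}$ count the real labels of player $i$ that are preceded by exactly $t$ ghosts. These vectors have the law in Lemma 13.

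At the start of round $t$, each player in $J$ has deleted exactly $t$ ghosts, and all her other revealed scenarios are real. She then reveals $G_{i,t}$ real scenarios, beginning with the hidden members of $T_i$. Since $|T_i|\le d_i$, the algorithm stops in round $t$ if $t$ is successful. It always stops by round $M-m$, when no ghosts remain.

Put $r=\lceil\epsilon M/2\rceil$. Since $m\ge2d_i$, we have $q\ge(m/2M)^D$. Also $\epsilon M\le2C_0H$. With $C=8C_0$, condition (1) therefore gives

$$qr\ \ge\ \frac{(\epsilon m)^D}{2^{D+1}(\epsilon M)^{D-1}}\ \ge\ \ln\frac2\beta.$$

By Lemma 13, with probability at least $1-\beta/2$ the algorithm stops in a round $t\le r-1<\epsilon M/2$.

By the support property, the returned point $x$ lies in $E(S)$, and its worst-case costs are the same for $S$ as for the undeleted scenarios. For $i\in J$, the set $\{\xi:f_i(x,\xi)>c_i(x)\}$ thus contains only deleted scenarios, so it contains fewer than $\epsilon M/2$ of her $M$ points. With probability at least $1-\beta/2$, the conclusion of Lemma 12 holds for all the lists. On both events, $V_i(x)\le\epsilon$ for all $i\in J$. $\square$

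For the lower bounds, we arrange rare scenarios in $L$ levels of $D$ scenarios each. The opponents adjust the costs of these scenarios in response to the group's decisions. Unless some level is sampled in full, an equilibrium must leave an expensive unsampled scenario in every level.

**Definition 14 (Heights).** Give each $i\in J$ a set $\mathcal C_i$ of $d_i\ge2$ *colors*, and let $\mathcal C$ be their disjoint union. Set $\theta_a=1$ for one color of each player and $\theta_a=2$ for her other colors. Put

$$\chi(s)=\min\{1,\max\{0,s\}\},\qquad b_k=42+2(L+1-k).$$

Given probability vectors $z^i=(z_a)_{a\in\mathcal C_i}$, set $y_{1,a}=14d_i\big(z_a-\min_{c\in\mathcal C_i}z_c\big)$ for $a\in\mathcal C_i$. For every $k\in[L+1]$, write $R_{k,i}=\max_{a\in\mathcal C_i}y_{k,a}$ and $R_k=\max_{i\in J}R_{k,i}$. For $k\in[L]$ and $a\in\mathcal C_i$, define recursively

$$\begin{aligned}
o_{k,i}&=\max\big\{0,\ \min\{3,\ 14-R_k,\ 7+R_{k,i}-R_k\}\big\},\\
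t_{k,a}&=y_{k,a}+o_{k,i},\\
\eta_{k,a}&=b_k\,\chi(t_{k,a}-1)+\chi(t_{k,a}-3),\\
v_{k,a}&=14\big(3\chi(t_{k,a})-\theta_a\chi(t_{k,a}-2)\big),\\
y_{k+1,a}&=v_{k,a}-\min_{c\in\mathcal C_i}v_{k,c}.
\end{aligned}$$

Finally, set $\eta_{L+1,a}=y_{L+1,a}$. We call $\eta_{k,a}$ the *height* of color $a$ at level $k$.

The following facts are immediate for $k\le L$.

- Among the colors of player $i$, the least $t_{k,a}$ is $o_{k,i}\in[0,3]$, and the greatest is at least $R_{k,i}$.
- The height $\eta_{k,a}$ is nondecreasing in $t_{k,a}$. It equals $0$ on $[0,1]$, $b_k$ on $[2,3]$, and $b_k+1$ on $[4,\infty)$.
- The value $v_{k,a}$ lies in $[0,42]$. It equals $0$ at $t_{k,a}=0$, $42$ on $[1,2]$, and $14(3-\theta_a)\in\{14,28\}$ on $[3,\infty)$.
- All heights at levels after $k$ are at most $b_k-1$.

Call $a\in\mathcal C_i$ *dead at level $k$* if $y_{k,a}=0$ and $R_{k,i}\ge14$. For $k\le L$ this forces $o_{k,i}=0$, so $\eta_{k,a}=v_{k,a}=0$. Another color $c$ of the same player has $t_{k,c}\ge14$, so $v_{k,c}\ge14$. Hence $a$ is dead at level $k+1$. By induction,

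$$a\in\mathcal C_i\text{ dead at level }k\ \Longrightarrow\ \eta_{l,a}=0\text{ for all }l\ge k,\ \text{ and }\max_{c\in\mathcal C_i}\eta_{L+1,c}\ge14.\tag{4}$$

**Lemma 15.** *Let $A\subseteq[L+1]\times\mathcal C$ contain $\{L+1\}\times\mathcal C$ but no set $\{k\}\times\mathcal C$ with $k\le L$. Put $w_a=\max\{\eta_{k,a}:(k,a)\in A\}$. Suppose that $|w_a-w_c|<1$ whenever $a$ and $c$ belong to the same player. Then for every $k\le L$:*

*(i) $\eta_{k,a}=0$ whenever $(k,a)\in A$;*

*(ii) $\eta_{k,a}=b_k+1$ for some $a\in\mathcal C$.*

*Proof.* Fix $k$ and assume (i) for all earlier levels. Call $a$ *present* if $(k,a)\in A$. We use two observations.

(α) If a present color of player $i$ has $t_{k,a}\ge2$, then all her colors $c$ are present and satisfy $w_c=\eta_{k,c}$. Indeed, $w_c>b_k-1$, and no other level can supply such a value.

(β) A color $a$ that is dead at level $k+1$ is present and has $\eta_{k,a}>0$. Otherwise (4) gives $w_a=0$, while another color $c$ of the same player has $w_c\ge14$.

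*Claim 1. If $o_{k,i}=3$, then all colors of player $i$ are present and have positive height at level $k$.*

All her colors have $t_{k,a}\ge3$. Their heights are therefore positive, and $v_{k,a}$ takes exactly the values $14$ and $28$. One of her colors is thus dead at level $k+1$. It is present by (β), so all are present by (α).

*Claim 2. If $o_{k,i}=0$ or $R_{k,i}\ge4$, then all present colors of player $i$ have height zero at level $k$.*

Suppose first that one of her present colors has $t_{k,a}\ge2$. By (α), her heights at level $k$ differ by less than $1$. If $o_{k,i}=0$, however, one of them is $0$ and another is at least $b_k$. If $R_{k,i}\ge4$, one is $b_k+1$ and another is at most $b_k$. Both cases are contradictions.

Suppose next that one of her present colors has $1<t_{k,a}<2$, so that $v_{k,a}=42$. Some other color $c$ of hers has $t_{k,c}=0$ or $t_{k,c}\ge4$, so $v_{k,c}\le28$. A color $c'\in\mathcal C_i$ that minimizes $v_{k,c'}$ is then dead at level $k+1$, and $t_{k,c'}\notin[1,2]$. By (β), it is present with $t_{k,c'}>1$. Hence $t_{k,c'}>2$, which was just excluded. This proves Claim 2.

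We now distinguish three cases.

- If $R_k\le4$, then $o_{k,i}=3$ for every $i\in J$. Claim 1 gives $\{k\}\times\mathcal C\subseteq A$, a contradiction.
- If $4<R_k\le11$, a player with $R_{k,i}=R_k$ has $o_{k,i}=3$. Both claims apply to her and contradict each other.
- If $R_k>11$, every player with $R_{k,i}<4$ has $o_{k,i}=0$. Claim 2 then applies to all players, which proves (i). A color with $y_{k,a}=R_k$ has $t_{k,a}>4$, which proves (ii). $\square$

**Proof of Theorem 7.**

*The opponents.* Definition 14 is a circuit of affine maps and positive parts, because

$$\max\{s,t\}=s+(t-s)_+,\qquad \min\{s,t\}=s-(s-t)_+,\qquad \chi(s)=s_+-(s-1)_+.$$

Each level uses the $5D$ gates $(t_{k,a}-j)_+$ with $j=0,\dots,4$. It uses at most $2D$ gates for maxima and minima over colors, and at most $4\nu\le2D$ gates for $R_k$ and the $o_{k,i}$. The initial values $y_{1,a}$ need at most $D$ gates. Every height is an affine function of gate outputs alone.

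For each gate $\ell(x)_+$, introduce a player with strategy $s\in[0,B]$ and cost $\frac\omega2(s-\ell(x))^2$, where $\omega>0$ is a weight for that gate. Here $\ell$ is affine in $z$ and in the strategies of earlier gates, and $B$ exceeds every value that the circuit can compute. By induction along the circuit, these players compute Definition 14 exactly in every equilibrium.

*The group.* Player $i\in J$ chooses $z^i$ in the simplex on $\mathcal C_i$, which we identify isometrically with a subset of $\mathbb R^{n_i}$. Thus $N\le9DL+2D\le11DL$. Her scenarios are the pairs $(k,a)\in[L+1]\times\mathcal C_i$, with costs

$$f_i(x,(k,a))=\tfrac12\|z^i\|^2+d_i\,(z_a+2\eta_{k,a}),\tag{5}$$

where $\eta_{k,a}$ is read from the gate players' strategies. Each scenario with $k\le L$ has probability $\nu\epsilon/L$. Each scenario with $k=L+1$ has probability $1/d_i-\nu\epsilon\ge\kappa$.

*Strong monotonicity.* Order the players with $J$ first and the gates in circuit order. The Jacobian of the pseudo-gradient is constant and block lower triangular, and its block for $J$ is the identity. Consider adding a gate whose input $\ell$ has gradient $u$. In a direction $(\delta,\delta_s)$, it adds to the quadratic form of the Jacobian the term

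$$\omega\big(\delta_s^2-\delta_s\langle u,\delta\rangle\big)\ \ge\ \tfrac\omega2\big(\delta_s^2-\langle u,\delta\rangle^2\big).$$

Choosing each weight small enough in turn keeps the form positive definite. The game is therefore monotone quadratic.

*The sample.* Let $A$ be the set of scenarios drawn by the group. Player $i$ draws all her scenarios of a given level $k\le L$ with probability at most $(m\nu\epsilon/L)^{d_i}$. By independence across players and a union bound, some such level lies entirely in $A$ with probability at most $(\nu\epsilon m)^D/L^{D-1}$. Some scenario of level $L+1$ is missed with probability at most $De^{-\kappa m}$. Suppose neither event occurs.

*The equilibria.* Let $x$ be any DRNE, and define $w_a$ as in Lemma 15. Player $i\in J$ minimizes

$$c_i=\tfrac12\|z^i\|^2+d_i\max_{a\in\mathcal C_i}(z_a+2w_a),$$

where the $w_a$ are fixed by the gate players. Let $W\subseteq\mathcal C_i$ be the set of maximizing colors. A color with $z_a=0$ is dead at level 1, because some other color has $z_c\ge1/d_i$. By (4), it is not in $W$. Hence $z_a>0$ for all $a\in W$.

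Suppose some $c\in\mathcal C_i$ lies outside $W$. Decrease $z_a$ at unit rate for each $a\in W$, and increase $z_c$ at rate $|W|$. This direction is feasible, and the derivative of $c_i$ along it is at most $|W|-d_i<0$. That contradicts optimality.

Thus $z_a+2w_a$ is constant on $\mathcal C_i$, so her values $w_a$ differ by at most $1/2$. Lemma 15 applies. Part (i) gives $w_a=\eta_{L+1,a}\le42$ for every color. By part (ii), each level $k\le L$ has a player $i$ and a color $a\in\mathcal C_i$ with

$$f_i(x,(k,a))-c_i(x)=2d_i(b_k+1-w_a)>4d_i(L+1-k)>0.\tag{6}$$

Summing the probabilities of these $L$ scenarios gives $\sum_{i\in J}V_i(x)\ge\nu\epsilon$, which proves (2). $\square$

**Remark 16.** The violations in (6) are large. At equilibrium the costs (5) lie in $[0,d_i(4L+88)]$, and for half of the levels the excess is above $2d_iL$.

The small weights $\omega$ can also be avoided if the gates may face uncertainty. Give each gate the cost $\frac12s^2+(B+1)\xi(s-\ell(x))$, where $\xi$ is a fair sign. Once both signs are sampled, its best response is again the projection of $\ell(x)$ onto $[0,B]$. The Jacobian is then the identity, and (2) loses at most $N2^{1-m}$.

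**Proof of Theorem 9.** Use the costs above with $\nu=n_1=1$ and colors $\{1,2\}$. Draw $s\in\{1,2\}^L$ uniformly. Let $\mu^s$ give mass $4\epsilon/L$ to each $(k,s_k)$ with $k\le L$, and split the remaining mass equally between the two scenarios of level $L+1$. No level $k\le L$ can be sampled in full.

Let $\mathcal G$ be the event that both scenarios of level $L+1$ are drawn and fewer than $L/2$ draws fall in the other levels. By a union bound and Markov's inequality,

$$\mathbb P(\mathcal G)\ge1-2(3/4)^m-8\epsilon m/L\ge1/2.$$

Condition on a sample in $\mathcal G$ and on the selected equilibrium $x$. By (6), each level $k\le L$ has a color $a_k$, determined by the sample and $x$, such that $(k,a_k)$ costs more than $c_1(x)$. More than $L/2$ levels are unsampled, and their values $s_k$ are still independent and uniform. With conditional probability at least $1/2$, at least half of these levels have $s_k=a_k$. In that case

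$$V_1(x)>\frac L4\cdot\frac{4\epsilon}L=\epsilon.$$

So for some fixed $s$, the events $\mathcal G$ and $V_1(x)>\epsilon$ hold together with probability at least $1/4$.

Finally, let $x^\circ$ be a DRNE of the game whose sample is the whole support of $\mu^s$. As in the proof of Theorem 7, Lemma 15(i) shows that $\eta_{k,s_k}=0$ at $x^\circ$ for all $k\le L$. Against $x^\circ_{-1}$, player 1 therefore has the same worst-case cost function for every sample in $\mathcal G$ as for the whole support. Hence on $\mathcal G$ we have $x^\circ\in E(S)$ and $V_1(x^\circ)=0$. $\square$

**Proof of Theorem 10.** (a) Give player $i$ a total of $m+1$ scenarios. Call one of them *critical* if deleting it leaves a game with a unique DRNE, at which the deleted scenario costs more than her worst remaining one. Take any DRNE of the enlarged game, with support $T_i$. By the support property, no scenario outside $T_i$ is critical. So at most $d_i$ scenarios are critical. By exchangeability, the last one is critical with probability at most $d_i/(m+1)$. This probability is the expectation in (a).

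(b) We allow unequal sample sizes $m_i\ge d_i$. For a tuple $Q=(Q_i)$ of index sets with $|Q_i|=d_i$, let $S_Q$ be the corresponding subsample. By the support property, $E(S)\subseteq\bigcup_QE(S_Q)$. Hence $\mathbb E|E(S)|<\infty$ for all such sizes.

We first exclude ties. Suppose $m_i>d_i$, and delete the scenario $\xi_{ij}$. The remaining game almost surely has finitely many equilibria, and they are independent of $\xi_{ij}$. By Assumption 3(i), at each of them the cost of $\xi_{ij}$ almost surely differs from all other sampled costs of player $i$. This applies to every $x\in E(S)$ and every $j$ outside a support $T_i$ of $x$. So ties occur only within $T_i$, at the largest cost. The $d_i$ most expensive scenarios at $x$ therefore form a well-defined set containing $T_i$.

Consequently, almost surely, $x$ is a DRNE whose most expensive scenarios are $Q$ if and only if both of the following hold:

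- $x\in E(S_Q)$;
- for each $i$, every scenario outside $Q_i$ costs strictly less at $x$ than every scenario in $Q_i$.

In that case the worst-case costs of $S$ and $S_Q$ agree near $x$. For $x'$ near $x$, the point $\Phi_{S_Q}(x')$ is also near $x$. Its components are then local, hence global, minimizers in the definition of $\Phi_S(x')$. So $\Phi_S=\Phi_{S_Q}$ near $x$, and the index of $x$ is the same in both games. The values $U_i(x)$ agree as well.

We read (3) as an identity for the index-weighted measure, so it remains to identify that measure. For a sample $S^0$ of sizes $(d_i)$, define on $[0,1]^n$

$$\sigma=\mathbb E\sum_{x\in E(S^0)}\operatorname{ind}(x)\,\delta_{(U_1(x),\dots,U_n(x))}.$$

Here the count in Assumption 3(ii) is taken with multiplicity, each equilibrium counting $\max\{1,|\operatorname{ind}(x)|\}$ times. This is the plain count whenever all indices lie in $\{-1,0,1\}$, and in particular when the equilibrium is unique. It makes $\sigma$ a finite signed measure.

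Given $S_Q$ and $x\in E(S_Q)$, the second condition above has probability $\prod_i(1-U_i(x))^{m_i-d_i}$. Summing over $Q$ and applying Fubini's theorem gives

$$\mathbb E\sum_{x\in E(S)}\operatorname{ind}(x)\,\psi(U(x))=\int\psi(u)\prod_{i=1}^n\binom{m_i}{d_i}(1-u_i)^{m_i-d_i}\,\sigma(du).\tag{7}$$

Take $\psi=1$. The left side equals $1$ for all sizes $m_i\ge d_i$, so (7) determines every mixed moment of $\sigma$. The measure $\prod_id_iu_i^{d_i-1}du_i$ has the same moments, because

$$\binom md\int_0^1d\,u^{d-1}(1-u)^{m-d}\,du=1.$$

Polynomials are dense in the continuous functions on $[0,1]^n$, so the two measures coincide. Substituting into (7) with all $m_i=m$ gives (3).

A unique DRNE has index $1$. Under almost sure uniqueness, (3) therefore says that $(U_1,\dots,U_n)$ has the law of $(B_1,\dots,B_n)$. The tail bound follows from $V_i\le U_i$. $\square$
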